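\documentclass[10pt]{article}

\usepackage{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem*{remark}{Remark}

\newcommand{\cD}{\mathcal{D}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\Lhat}{\widehat{\mathcal{L}}}
\newcommand{\Lbar}{\overline{\mathcal{L}}}
\newcommand{\MS}{\textnormal{\texttt{ModSel-CP}}}
\newcommand{\MSL}{\textnormal{\texttt{ModSel-CP-LOO}}}
\newcommand{\CMS}{\widehat{C}_{\MS}}
\newcommand{\CMSL}{\widehat{C}_{\MSL}}
\newcommand{\kLOO}{\kappa_{\textnormal{\texttt{LOO}}}}
\newcommand{\ord}{\operatorname{ord}_k}

\title{A counting proof of width optimality for\\ conformal prediction after model selection}
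\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
When one hold-out set is used to choose a model and also to calibrate it, why does correcting the selection bias add so little width? Liang, Zhu and Barber proved that their two corrected methods, \MS{} and \MSL{}, return sets inside a controlled enlargement of the uncorrected conformal set. We give a short proof of this theorem. For the residual score, we draw a band of one common radius around every model and count the data points in each band. Adding or replacing a point changes a count by at most one, so the same comparison handles every selection made by either method. The argument extends to general scores and losses. It keeps the original bounds on the sets, halves the failure probability, and does not require continuously distributed scores. We also derive the implementation theorem for \MS{} from one identity, and include the standard proof of coverage.
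\end{abstract}

\section{Introduction}\label{sec:intro}

Conformal prediction \citep{vovk2005} turns any pretrained model into a prediction set with a coverage guarantee, but the size of that set depends on the model. With several models available, it is tempting to calibrate all of them and report the smallest set. \citet{yang2025} analyze this rule, which can undercover, together with a valid alternative that splits the hold-out data. \citet{liang2024} avoid the split by letting a hypothesized test point take part in the selection. They establish three properties of the resulting methods:
\begin{itemize}
\item \emph{width optimality:} the correction enlarges the uncorrected set by no more than the disagreement among nearly optimal models (their Theorem~4.2 and its general form, Theorem~C.1);
\item \emph{validity:} both methods cover under exchangeability (their Theorems~3.1 and~3.3);
\item \emph{implementation:} the \MS{} set has explicit inner and outer bounds (their Theorem~3.2).
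\end{itemize}
The width theorem is our main subject. It has the longest proof, which builds on the implementation results for both methods. We review that proof in Section~\ref{sec:existing}.

\paragraph{Main contributions.}
We prove the width theorem, in both its residual and its general form, directly from the definitions. The only result quoted is McDiarmid's inequality. The proof adapts the comparison that \citet{scott2006} use for minimum volume sets, which \citet{lebars2025} applied to split conformal regression. Our observation is that this comparison needs only one threshold per model, and that it survives an arbitrary change to one data point. We also shorten the proof of the implementation theorem. For validity we record the usual rank argument, for which we claim no novelty, so that all five theorems listed above are proved here.

\paragraph{Organization.}
Section~\ref{sec:problem} defines the methods. Section~\ref{sec:width} states the width theorem and explains the simplification, and Section~\ref{sec:validity} treats validity and implementation. Related work is discussed in Section~\ref{sec:discuss}. The proofs are in Appendices~\ref{app:width} and~\ref{app:validity}.

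\section{Problem formulation}\label{sec:problem}

The setting and the methods in this section are those of \citet{liang2024}, written in terms of order statistics.

\subsection{The selection rule}

Let $Z_i=(X_i,Y_i)\in\mathcal{X}\times\mathcal{Y}$ for $i\in[n+1]$. We observe the calibration data $\cD_n=(Z_1,\dots,Z_n)$ and the test feature $X_{n+1}$. We are given a finite family $\{S^\lambda:\lambda\in\Lambda\}$ of pretrained real-valued scores, regarded as fixed. For $\alpha\in(0,1)$, put
\[k=\lceil(1-\alpha)(n+1)\rceil,\]
and assume as usual that $k\le n$. Write $\ord$ for the $k$th smallest entry of a list. This is the $(1-\alpha)(1+1/n)$-quantile of $n$ numbers, and also the $(1-\alpha)$-quantile of $n+1$ numbers.

The size of the band $\{z:S^\lambda(z)\le q\}$ is measured by a loss $\cL(\lambda,q)=\cL(\lambda,q;X_1,\dots,X_{n+1})$, which is non-decreasing in $q$ and symmetric in the features. For a list $\cD$ of at least $k$ data points, define
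\begin{equation}\label{eqn:select}
q_\cD(\lambda)=\ord\big(S^\lambda(z):z\in\cD\big),\qquad
\lambda_\cD\in\arg\min_{\lambda\in\Lambda}\cL\big(\lambda,q_\cD(\lambda)\big).
\end{equation}
Ties are broken by a fixed function of the set of minimizers and an independent random seed. Data points are always counted with multiplicity. We abbreviate
\[\hat\lambda=\lambda_{\cD_n},\qquad \hat q(\lambda)=q_{\cD_n}(\lambda),\qquad
\Lhat=\cL\big(\hat\lambda,\hat q(\hat\lambda)\big),\qquad T^\lambda(z)=\cL\big(\lambda,S^\lambda(z)\big).\]
The uncorrected prediction set is $\{y:S^{\hat\lambda}(X_{n+1},y)\le\hat q(\hat\lambda)\}$.

\subsection{The two corrected methods}

Let $\cD^y$ be $\cD_n$ with $(X_{n+1},y)$ appended, and let $\cD^y_{-i}$ be $\cD_n$ with $Z_i$ replaced by $(X_{n+1},y)$. Write $\hat\lambda(y)$ and $\hat\lambda_{-i}(y)$ for the models that~\eqref{eqn:select} selects on these two lists. The corrected sets at $X_{n+1}$ are
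\begin{align}
\CMS&=\Big\{y: S^{\hat\lambda(y)}(X_{n+1},y)\le q_{\cD^y}\big(\hat\lambda(y)\big)\Big\},\label{eqn:MS}\\
\CMSL&=\Big\{y: T^{\hat\lambda}(X_{n+1},y)\le \ord\big(T^{\hat\lambda_{-i}(y)}(Z_i):i\in[n]\big)\Big\}.\label{eqn:LOO}
\end{align}
One notion covers all the data sets on which a selection is made.

\begin{definition}[Neighboring data sets]
A \emph{neighbor} of $\cD_n$ is $\cD_n$ itself, or $\cD_n$ with one arbitrary point appended, or $\cD_n$ with one point replaced by an arbitrary point.
\end{definition}

\subsection{The existing proof}\label{sec:existing}

\citet{liang2024} first enclose the selected models in $n+1$ random candidate sets. Their Theorem~3.2 supplies a set $\cM$ for \MS{}. Their Proposition~B.1 supplies sets $\cM_1,\dots,\cM_n$ for \MSL{}, through a case analysis involving the order statistics of ranks $k-1$, $k$ and $k+1$. Next they prove uniform lower and upper bounds on the sample quantiles of all models. Finally, for each method in turn, they combine these bounds with two concentration events for the loss to show that every candidate is nearly optimal. The proof below needs neither the candidate sets nor the two-sided quantile bounds.

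\section{Width optimality by counting}\label{sec:width}

We begin with the residual score $S^\lambda(x,y)=|y-f_\lambda(x)|$ and the loss $\cL(\lambda,q)=2q$. Here $\lambda_\cD$ minimizes $q_\cD(\lambda)$, and the uncorrected set is $f_{\hat\lambda}(X_{n+1})\pm\hat q(\hat\lambda)$. Theorem~\ref{thm:general} in the Appendix covers arbitrary scores and losses.

\subsection{The guarantee}

\paragraph{Assumptions and notation.}
Suppose that the $Z_i$ are i.i.d.\ with distribution $P$, and let
\[Q_\tau(\lambda)=\inf\{t\in\mathbb{R}:P(S^\lambda\le t)\ge\tau\},\qquad \inf\emptyset=+\infty.\]
With independent uniform signs $\xi_i$ and a fixed $\delta\in(0,1)$, define
\begin{equation}\label{eqn:Delta}
\cR_n(\Lambda)=\sup_{t\in\mathbb{R}^\Lambda}\mathbb{E}\max_{\lambda\in\Lambda}\bigg|\frac1n\sum_{i=1}^n\xi_i\mathbf{1}\{S^\lambda(Z_i)\le t_\lambda\}\bigg|,\qquad
\Delta_n=2\cR_n(\Lambda)+\sqrt{\frac{\log(1/\delta)}{2n}}+\frac2n.
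\end{equation}
The nearly optimal models form the deterministic set
\[\Lambda_*=\Big\{\lambda\in\Lambda: Q_{1-\alpha-\Delta_n}(\lambda)\le\min_{\lambda'\in\Lambda}Q_{1-\alpha+\Delta_n}(\lambda')\Big\},\]
and their disagreement is measured by
\[\kappa=\max_{\lambda,\lambda'\in\Lambda_*}|f_\lambda(X_{n+1})-f_{\lambda'}(X_{n+1})|,\qquad
\kLOO=\max_{\lambda,\lambda'\in\Lambda_*}\max_{i\in[n]}|f_\lambda(X_i)-f_{\lambda'}(X_i)|.\]

\begin{theorem}[Width for the residual score]\label{thm:width}
With probability at least $1-\delta$, both of the following hold:
\[\CMS\subseteq f_{\hat\lambda}(X_{n+1})\pm\big(\hat q(\hat\lambda)+\kappa\big),\qquad
\CMSL\subseteq f_{\hat\lambda}(X_{n+1})\pm\big(\hat q(\hat\lambda)+\kLOO\big).\]
\end{theorem}

\noindent This contains Theorem~4.2 of \citet{liang2024}, which has the same $\Delta_n$, $\kappa$ and $\kLOO$, assumes continuously distributed scores, and gives probability $1-2\delta$.

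\subsection{A closer look at the argument}

Draw a band of radius $t=\min_\lambda Q_{1-\alpha+\Delta_n}(\lambda)$ around every $f_\lambda$. One of these bands has probability at least $1-\alpha+\Delta_n$, so with high probability it holds $k$ data points. The selected model captures $k$ points with the smallest radius, so its band holds $k$ points too. That band must then have probability at least $1-\alpha-\Delta_n$, which is exactly the condition for membership in $\Lambda_*$. The triangle inequality finishes the proof.

Working with counts is what removes the preparatory results. When a point is added or replaced, a sample quantile can move arbitrarily far, and its new value depends on the ranks of the old and new points. A count moves by at most one, whatever those points are. We therefore never have to work out how the selected model depends on $y$ or on $i$. Since the radius is fixed in advance, a single concentration event controls all the counts.

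\section{Validity and implementation}\label{sec:validity}

We now return to general scores and losses. Neither result of this section is used in the width theorem. The first combines Theorems~3.1 and~3.3 of \citet{liang2024}.

\begin{theorem}[Validity]\label{thm:validity}
If $Z_1,\dots,Z_{n+1}$ are exchangeable, then each of $\CMS$ and $\CMSL$ contains $Y_{n+1}$ with probability at least $1-\alpha$.
\end{theorem}

The second is their Theorem~3.2. Let $\hat q_-(\lambda)$ be the $(k-1)$th smallest calibration score of model $\lambda$.\footnote{If $k=1$, take $\hat q_-(\lambda)=-\infty$ and $\cL(\lambda,-\infty)=\inf_q\cL(\lambda,q)$.} Define
\begin{align*}
\cM&=\{\lambda:\cL(\lambda,\hat q_-(\lambda))\le\Lhat\},&
\widehat C_+&=\textstyle\bigcup_{\lambda\in\cM}\{y:T^\lambda(X_{n+1},y)\le\Lhat\},\\
\cM_-&=\{\lambda:\cL(\lambda,\hat q_-(\lambda))<\Lhat\},&
\widehat C_-&=\textstyle\bigcup_{\lambda\in\cM_-}\{y:T^\lambda(X_{n+1},y)<\Lhat\}.
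\end{align*}

\begin{theorem}[Implementation]\label{thm:implement}
For any $\cD_n$ and $X_{n+1}$, we have $\widehat C_-\subseteq\CMS\subseteq\widehat C_+$. The three sets agree up to a null set of a given base measure on $\mathcal{Y}$ whenever
\begin{itemize}
\item the $2|\cM|$ numbers $\cL(\lambda,\hat q_-(\lambda))$ and $\cL(\lambda,\hat q(\lambda))$, $\lambda\in\cM$, are distinct, and
\item every level set of each map $y\mapsto T^\lambda(X_{n+1},y)$ is null.
\end{itemize}
\end{theorem}

\section{Discussion and related work}\label{sec:discuss}

\subsection{Related literature}

The methods, the quantities in the bounds, and the theorems in their original form are due to \citet{liang2024}. We know of no other published proof of their width theorem. We keep their plan of placing the relevant models in $\Lambda_*$ and then exchanging one such model for another. We also use the same probabilistic tools, symmetrization and McDiarmid's inequality. What changes is the route from concentration to membership in $\Lambda_*$.

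That route comes from minimum volume set estimation. \citet{scott2006} show that the smallest set with enough empirical mass has nearly that much true mass, and is no larger than an oracle set. \citet{lebars2025} adapt this argument to a predictor that minimizes an empirical residual quantile and is then calibrated on separate data. Both works control deviations over a whole class of sets, which here would mean all radii at once. In $\cR_n(\Lambda)$ the supremum over radii is outside the expectation, so it matters that our version fixes the radius beforehand.

Other work on valid selection includes that of \citet{hegazy2025} on choosing among conformal sets, and that of \citet{wang2026} on localized selection, which uses candidate sets built from best-case and worst-case widths. \citet{bao2025} combine full conformal selection with a decision loss. Their efficiency results concern decision risk rather than the set inclusions studied here.

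\subsection{Conclusions and future direction}

The width guarantee uses very little about the two methods: each of their selections is made on a neighbor of the calibration data. Replacing $m$ points moves a count by at most $m$, so Lemma~\ref{lem:count} below remains true for such data sets when the term $2/n$ in $\Delta_n$ becomes $(m+1)/n$. This may be useful for analyzing variants that leave out blocks of data or treat several test points together.

\begin{thebibliography}{9}

\bibitem[Bao et~al.(2025)]{bao2025}
Y.~Bao, Y.~Hu, H.~Ren, P.~Zhao, and C.~Zou.
Optimal model selection for conformalized robust optimization.
arXiv:2507.04716, 2025.

\bibitem[Hegazy et~al.(2025)]{hegazy2025}
M.~Hegazy, L.~Aolaritei, M.~I. Jordan, and A.~Dieuleveut.
Valid selection among conformal sets.
arXiv:2506.20173, 2025.

\bibitem[Le~Bars and Humbert(2025)]{lebars2025}
B.~Le~Bars and P.~Humbert.
On volume minimization in conformal regression.
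arXiv:2502.09985, 2025.

\bibitem[Liang et~al.(2024)]{liang2024}
R.~Liang, W.~Zhu, and R.~F. Barber.
Conformal prediction after data-dependent model selection.
arXiv:2408.07066, 2024. Numbering follows the version of April 2026.

\bibitem[McDiarmid(1989)]{mcdiarmid1989}
C.~McDiarmid.
On the method of bounded differences.
In \emph{Surveys in Combinatorics, 1989}, pages 148--188. Cambridge University Press, 1989.

\bibitem[Scott and Nowak(2006)]{scott2006}
C.~D. Scott and R.~D. Nowak.
Learning minimum volume sets.
\emph{Journal of Machine Learning Research}, 7:665--704, 2006.

\bibitem[Vovk et~al.(2005)]{vovk2005}
V.~Vovk, A.~Gammerman, and G.~Shafer.
\emph{Algorithmic Learning in a Random World}.
Springer, 2005.

\bibitem[Wang and Wang(2026)]{wang2026}
Y.~Wang and T.~Wang.
Localized conformal model selection.
arXiv:2602.19284, 2026.

\bibitem[Yang and Kuchibhotla(2025)]{yang2025}
Y.~Yang and A.~K. Kuchibhotla.
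Selection and aggregation of conformal prediction sets.
\emph{Journal of the American Statistical Association}, 120:435--447, 2025.

\end{thebibliography}

\appendix

\section{Proofs for the results in Section~\ref{sec:width}}\label{app:width}

\subsection{Preliminaries: counting points in a band}

We use the following form of the inequality of \citet{mcdiarmid1989}. If a function $\Phi$ of $n$ independent variables changes by at most $1/n$ when any one variable is changed, then $\mathbb{P}\{\Phi>\mathbb{E}\Phi+u\}\le e^{-2nu^2}$ for all $u>0$. The next lemma is the textbook Rademacher bound, read as a statement about counts. It holds for arbitrary scores.

\begin{lemma}\label{lem:count}
Let the data be i.i.d.\ from $P$. For each $\lambda$, fix $t_\lambda\in\mathbb{R}$ and let $A_\lambda$ be either $\{S^\lambda\le t_\lambda\}$ or $\{S^\lambda<t_\lambda\}$. With probability at least $1-\delta$, for every $\lambda\in\Lambda$ and every neighbor $\cD$ of $\cD_n$,
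\[P(A_\lambda)\ge1-\alpha+\Delta_n
\ \overset{\textnormal{(a)}}{\Longrightarrow}\
A_\lambda\textnormal{ contains at least $k$ points of }\cD
\ \overset{\textnormal{(b)}}{\Longrightarrow}\
P(A_\lambda)>1-\alpha-\Delta_n.\]
\end{lemma}

\begin{proof}
Let $\Phi=\max_\lambda|\frac1n\sum_{i=1}^n\mathbf{1}_{A_\lambda}(Z_i)-P(A_\lambda)|$. With an independent copy $(Z_i')$ of the data, Jensen's inequality and symmetry give
\[\mathbb{E}\Phi\le\mathbb{E}\max_\lambda\bigg|\frac1n\sum_{i=1}^n\xi_i\big(\mathbf{1}_{A_\lambda}(Z_i)-\mathbf{1}_{A_\lambda}(Z_i')\big)\bigg|\le2\cR_n(\Lambda).\]
(For a strict inequality in $A_\lambda$, approach $t_\lambda$ from below and use bounded convergence.) By McDiarmid's inequality, $\Phi\le\Delta_n-2/n$ with probability at least $1-\delta$. Passing from $\cD_n$ to a neighbor changes a count by at most one. On this event, the number $N$ of points of $\cD$ in $A_\lambda$ therefore satisfies
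\[|N-nP(A_\lambda)|\le n\Delta_n-1.\]
In (a), this gives $N\ge n(1-\alpha)+1\ge(n+1)(1-\alpha)$, so $N\ge k$ because $N$ is an integer. In (b), it gives $nP(A_\lambda)>k-n\Delta_n\ge n(1-\alpha-\Delta_n)$.
\end{proof}

\subsection{Proof for the residual score: Theorem~\ref{thm:width}}

\paragraph{Step 1: every selected model is nearly optimal.}
We show that, with probability at least $1-\delta$, we have $\lambda_\cD\in\Lambda_*$ for every neighbor $\cD$. Let $t=\min_\lambda Q_{1-\alpha+\Delta_n}(\lambda)$. If $t=+\infty$, then $\Lambda_*=\Lambda$ and the claim is trivial. Otherwise, work on the event of Lemma~\ref{lem:count} for the bands $A_\lambda=\{S^\lambda\le t\}$. One of them has probability at least $1-\alpha+\Delta_n$, so (a) gives
\[q_\cD(\lambda_\cD)=\min_\lambda q_\cD(\lambda)\le t.\]
Thus $A_{\lambda_\cD}$ contains at least $k$ points of $\cD$. By (b), $Q_{1-\alpha-\Delta_n}(\lambda_\cD)\le t$, that is, $\lambda_\cD\in\Lambda_*$.

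\paragraph{Step 2: the triangle inequality.}
On this event, $\hat\lambda$, $\hat\lambda(y)$ and $\hat\lambda_{-i}(y)$ lie in $\Lambda_*$ for all $y$ and $i$. If $y\in\CMS$, then
\[|y-f_{\hat\lambda(y)}(X_{n+1})|\le q_{\cD^y}(\hat\lambda(y))\le q_{\cD^y}(\hat\lambda)\le\hat q(\hat\lambda),\]
since $\hat\lambda(y)$ is a minimizer and appending a point cannot raise the $k$th smallest score. Hence $|y-f_{\hat\lambda}(X_{n+1})|\le\hat q(\hat\lambda)+\kappa$. If $y\in\CMSL$, then
\[|y-f_{\hat\lambda}(X_{n+1})|\le\ord\big(|Y_i-f_{\hat\lambda_{-i}(y)}(X_i)|:i\in[n]\big)\le\hat q(\hat\lambda)+\kLOO,\]
since the $i$th entry of the list is at most $|Y_i-f_{\hat\lambda}(X_i)|+\kLOO$. \qed

\subsection{Extension to general scores and losses}

Keep $\Delta_n$ as in~\eqref{eqn:Delta}, and write $\Lbar(\lambda,q)=\mathbb{E}[\cL(\lambda,q)]$. Given $\Delta_n'\ge0$, we follow \citet{liang2024} in redefining\footnote{As in their statement, the loss takes a real threshold, so this definition presupposes that the quantiles and expectations in it are finite. If they are not, one can take $\Lambda_*=\Lambda$, and Step~2 below gives both inclusions deterministically.}
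\begin{align*}
\Lambda_*&=\Big\{\lambda:\Lbar\big(\lambda,Q_{1-\alpha-\Delta_n}(\lambda)\big)\le\min_{\lambda'\in\Lambda}\Lbar\big(\lambda',Q_{1-\alpha+\Delta_n}(\lambda')\big)+2\Delta_n'\Big\},\\
\kappa&=\max_{\lambda,\lambda'\in\Lambda_*}\sup_{y\in\mathcal{Y}}\big|T^\lambda(X_{n+1},y)-T^{\lambda'}(X_{n+1},y)\big|,\\
\kLOO&=\max_{\lambda,\lambda'\in\Lambda_*}\max_{i\in[n]}\big|T^\lambda(Z_i)-T^{\lambda'}(Z_i)\big|.
\end{align*}

\begin{theorem}[Width for general scores]\label{thm:general}
Let the data be i.i.d.\ from $P$, and suppose that every fixed $t\in\mathbb{R}^\Lambda$ satisfies
\begin{equation}\label{eqn:loss}
\mathbb{P}\Big\{\max_{\lambda\in\Lambda}\big|\cL(\lambda,t_\lambda)-\Lbar(\lambda,t_\lambda)\big|\le\Delta_n'\Big\}\ge1-\delta'.
\end{equation}
Then, with probability at least $1-\delta-\delta'$, both of the following hold:
\[\CMS\subseteq\big\{y:T^{\hat\lambda}(X_{n+1},y)\le\Lhat+\kappa\big\},\qquad
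\CMSL\subseteq\big\{y:T^{\hat\lambda}(X_{n+1},y)\le\Lhat+\kLOO\big\}.\]
\end{theorem}

\noindent This contains their Theorem~C.1, which also assumes continuously distributed scores and gives probability $1-2\delta-2\delta'$. The proof has the same two steps as before. Since different scores need not share a scale, each model now gets its own threshold.

\paragraph{Step 1: every selected model is nearly optimal.}
Let $\lambda_0$ attain the minimum in the definition of $\Lambda_*$. By monotonicity, $\lambda_0\in\Lambda_*$. Choose
\begin{align*}
t_{\lambda_0}&=Q_{1-\alpha+\Delta_n}(\lambda_0),& A_{\lambda_0}&=\{S^{\lambda_0}\le t_{\lambda_0}\},\\
t_\lambda&=Q_{1-\alpha-\Delta_n}(\lambda),& A_\lambda&=\{S^\lambda<t_\lambda\}\quad\textnormal{for }\lambda\ne\lambda_0.
\end{align*}
By the definition of a quantile, $P(A_{\lambda_0})\ge1-\alpha+\Delta_n$, and $P(A_\lambda)\le1-\alpha-\Delta_n$ for $\lambda\neq\lambda_0$. With probability at least $1-\delta-\delta'$, the events in Lemma~\ref{lem:count} and in~\eqref{eqn:loss} both hold for these choices. Assume that they do, and suppose that a neighbor $\cD$ selects $\lambda\ne\lambda_0$. Then (a) gives $q_\cD(\lambda_0)\le t_{\lambda_0}$. By (b), $A_\lambda$ contains fewer than $k$ points of $\cD$, so $t_\lambda\le q_\cD(\lambda)$. Therefore
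\[\cL(\lambda,t_\lambda)\le\cL\big(\lambda,q_\cD(\lambda)\big)\le\cL\big(\lambda_0,q_\cD(\lambda_0)\big)\le\cL(\lambda_0,t_{\lambda_0}).\]
By~\eqref{eqn:loss}, $\Lbar(\lambda,t_\lambda)\le\Lbar(\lambda_0,t_{\lambda_0})+2\Delta_n'$, that is, $\lambda\in\Lambda_*$.

\paragraph{Step 2: the triangle inequality.}
Again $\hat\lambda$, $\hat\lambda(y)$ and $\hat\lambda_{-i}(y)$ all lie in $\Lambda_*$. If $y\in\CMS$, then
\[T^{\hat\lambda(y)}(X_{n+1},y)\le\cL\big(\hat\lambda(y),q_{\cD^y}(\hat\lambda(y))\big)\le\cL\big(\hat\lambda,q_{\cD^y}(\hat\lambda)\big)\le\Lhat,\]
and replacing $\hat\lambda(y)$ by $\hat\lambda$ on the left costs at most $\kappa$. If $y\in\CMSL$, then replacing each $\hat\lambda_{-i}(y)$ by $\hat\lambda$ in~\eqref{eqn:LOO} gives
\[T^{\hat\lambda}(X_{n+1},y)\le\ord\big(T^{\hat\lambda}(Z_i):i\in[n]\big)+\kLOO=\Lhat+\kLOO,\]
because $\ord$ commutes with the non-decreasing map $\cL(\hat\lambda,\cdot)$. \qed

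\section{Proofs for the results in Section~\ref{sec:validity}}\label{app:validity}

\subsection{Proof of validity: Theorem~\ref{thm:validity}}

This is the full conformal argument of \citet{vovk2005}, applied as in \citet{liang2024}. Condition on the tie-breaking seed. Let $\cD=(Z_1,\dots,Z_{n+1})$, and let $\cD_{-i}$ omit $Z_i$. For $i\in[n+1]$, put $W_i=S^{\lambda_\cD}(Z_i)$ for \MS{} and $W_i=T^{\lambda_{\cD_{-i}}}(Z_i)$ for \MSL{}. In each case, permuting the data permutes the $W_i$, so they are exchangeable. At least $k$ of them are at most $\ord(W_1,\dots,W_{n+1})$, and so
\[\mathbb{P}\big\{W_{n+1}\le\ord(W_1,\dots,W_{n+1})\big\}\ge\frac{k}{n+1}\ge1-\alpha.\]
For \MS{} this is the coverage event. For \MSL{} it implies the coverage event $W_{n+1}\le\ord(W_1,\dots,W_n)$. \qed

\subsection{Proof of implementation: Theorem~\ref{thm:implement}}

Fix $y$, and set
\[m_\lambda=\max\{\hat q_-(\lambda),S^\lambda(X_{n+1},y)\},\qquad w=\min_{\lambda\in\Lambda}\cL(\lambda,m_\lambda).\]
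By monotonicity, $y\in\widehat C_+$ if and only if $w\le\Lhat$, and $y\in\widehat C_-$ if and only if $w<\Lhat$. Inserting one number into a sorted list gives the familiar identity $q_{\cD^y}(\lambda)=\min\{m_\lambda,\hat q(\lambda)\}$. Applying $\cL$ and minimizing over models, we find that $\mu=\hat\lambda(y)$ satisfies
\[\cL\big(\mu,q_{\cD^y}(\mu)\big)=\min\{w,\Lhat\}.\]
If $y\in\CMS$, then $q_{\cD^y}(\mu)=m_\mu$, so the left side is at least $w$, and $w\le\Lhat$. If $y\notin\CMS$, then $q_{\cD^y}(\mu)<m_\mu$ and hence $q_{\cD^y}(\mu)=\hat q(\mu)$, so the left side is at least $\Lhat$, and $w\ge\Lhat$. This proves both inclusions.

Finally, $y\in\widehat C_+\setminus\widehat C_-$ means that $w=\Lhat$. Then some $\lambda$ has $\cL(\lambda,\hat q_-(\lambda))=\Lhat$ or $T^\lambda(X_{n+1},y)=\Lhat$. The first option contradicts distinctness, since $\lambda$ and $\hat\lambda$ would both lie in $\cM$. The second places $y$ in a finite union of null sets. \qed

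\end{document}
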